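# THE COST OF A TRUST RADIUS: A TOWER LAW FOR NATURAL POLICY GRADIENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With a constant step, exact natural policy gradient finds an $\varepsilon$-optimal tabular policy in $O(1/\varepsilon)$ iterations. Trust-region methods keep this direction and normalize its length. We determine what the normalization costs in the worst case. For two-action problems with a fixed discount $\gamma\in(1/2,1)$, the iteration count is bounded independently of the number of states, but it is a tower of exponentials of height $(1+o(1))\log(1/\varepsilon)/\log(1/\gamma)$. The law holds for a quadratic Fisher radius, a measured-KL line search, a Polyak step that knows the optimal return, and every minimum of these. The lower bound uses a uniform initial policy and a uniform initial distribution. Slow convergence also occurs on small inputs: problems with $O(n)$ states force $2^{\Omega(n)}$ trust-region iterations, and one instance defeats every quadratic radius $\delta\ge 1/n$. A recently proposed curvature-corrected objective cap restores polynomial complexity with any valid bound on the optimal return.

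## 1 INTRODUCTION

The global theory of natural policy gradient (NPG) mostly concerns constant or increasing step sizes, whereas implementations usually prescribe a movement. They use the scalar $\sqrt{2\delta/d}$, where $d$ is the squared Fisher norm of the gradient, and may shorten it until a measured KL test passes (Peters & Schaal, 2008; Schulman et al., 2015; Rajeswaran et al., 2017). In the exact tabular setting every positive step improves every state value. One might therefore expect trust-region policy optimization (TRPO) to inherit the $O(1/\varepsilon)$ guarantee of Agarwal et al. (2021).

Anonymous (2027) draws attention to the growth of this scalar as $d\to0$ and caps it using the objective gap. That work has a first-order Polyak cap, used in its policy experiments, and a smooth cap derived from a lower Taylor model. Its convergence rates for the objective assume convexity or a Polyak–Łojasiewicz (PL) inequality. It leaves open whether the growing scalar is harmful on Markov decision processes (MDPs), and whether either cap removes the harm.

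We answer both questions in three steps. First, we prove matching tower bounds for all the normalized rules above, with or without the first-order cap. The height of the tower is, to leading order, the worst-case number of policy-iteration steps. Second, we construct small MDPs on which trust-region steps take exponential time at a fixed discount. Third, we show that the smooth cap gives polynomial complexity without a PL assumption. The first two results are the main contribution. The third is a short consequence of the standard NPG analysis and completes the separation.

## 2 SETUP AND RELATED WORK

**Objective.** An MDP has $N$ states, $m$ actions per state, rewards in $[-1,1]$, discount $\gamma$, and initial distribution $\rho$. Unreachable states are deleted. Put $H=1/(1-\gamma)$. Returns are multiplied by $1-\gamma$, so $V^\pi,Q^\pi\in[-1,1]$, and $A^\pi=Q^\pi-V^\pi$. We maximize $J=\rho^\top V^\pi$. For iterates $\pi_t$, write

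$$\Delta_t=J^\star-J_t,\qquad T_\varepsilon=\min\{t:\Delta_t\le\varepsilon\}.$$

**Fisher metric.** Policies are tabular softmax, $\pi_0$ is uniform, and all quantities are exact. The Fisher matrix $F$ weights state $s$ by its occupancy $\omega_t(s)=\sum_i\gamma^i\,\mathbb P_{\pi_t}(s_i=s)$, which has total mass $H$. Normalizing this measure would only rescale the radius. The natural gradient $v_t=F^\dagger\nabla J$ equals $Q_t$ minus its unweighted mean over actions. Thus

$$\pi_{t+1}(a\mid s)\propto\pi_t(a\mid s)\,e^{\eta_tQ_t(s,a)},\qquad d_t=\nabla J^\top v_t=\sum_s\omega_t(s)\operatorname{Var}_{a\sim\pi_t}Q_t(s,a). \tag{1}$$

A trial step $\eta$ has old-to-new KL divergence $\kappa_t(s,\eta)=\log\mathbb E_{a\sim\pi_t}e^{\eta A_t(s,a)}$ at state $s$. Its measured KL is $K_t(\eta)=\sum_s\omega_t(s)\kappa_t(s,\eta)$. If $\Delta_t>0$, then $d_t>0$ and $K_t$ increases from $0$ to $\infty$. Given a target $J^+\in[J^\star,1]$, define

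$$\eta_t^{\rm TR}=\sqrt{2\delta/d_t},\qquad \eta_t^{\rm KL}=K_t^{-1}(\delta'),\qquad \eta_t^{\rm P}=(J^+-J_t)/d_t. \tag{2}$$

**Definition 1** (Normalized rule)**.** *Fix $b\in(0,1)$ and a nonempty set $I\subseteq\{\mathrm{TR},\mathrm{KL},\mathrm P\}$. A step rule is $b$-normalized, of type $I$, if at every iteration*

$$b\,\min_{i\in I}\eta_t^i\ \le\ \eta_t\ \le\ \min_{i\in I}\eta_t^i \tag{3}$$

*for some radii $\delta,\delta'\in[b,1/b]$. The radii and the choice within (3) may depend on the whole history and on the MDP.*

Normalized NPG has type $\{\mathrm{TR}\}$. TRPO with geometric backtracking until the KL test passes has type $\{\mathrm{TR},\mathrm{KL}\}$; its surrogate always improves along (1). Adding $\mathrm P$ gives the first-order cap of Anonymous (2027) with a valid target.

**Convergence of natural gradients.** Agarwal et al. (2021) analyze constant steps for the method of Kakade (2002). Shani et al. (2020) analyze a penalized form of TRPO with a prescribed schedule. Increasing or sufficiently large adaptive steps give geometric rates (Xiao, 2022; Johnson et al., 2023). Nanda & Chen (2026) obtain distribution-free geometric rates by viewing NPG as a smoothed and averaged policy iteration, and our upper bound uses this viewpoint. The steps (2) can rise and then collapse, which these schedules exclude.

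**Lower bounds.** Li et al. (2023) show that softmax gradient ascent without preconditioning can need $N^{2^{\Omega(H)}}$ iterations. This is polynomial in $N$ at a fixed discount, and they present it in contrast to methods based on NPG. For NPG itself, Johnson et al. (2023) prove an error lower bound of order $\gamma^t$, and Barua & Khodadadian (2026) prove one of order $1/t$ for constant steps in finite-horizon problems. We know of no published superpolynomial lower bound for (1)–(2) at a fixed discount.

**Borrowed constructions.** A chain that policy iteration corrects one state at a time is a standard example. Exponential paths go back to Klee & Minty (1972) and, for MDPs, to Melekopoglou & Condon (1994). Fearnley & Savani (2015) encode circuits in MDPs, and Telgarsky (2016) uses iterated tent maps built from rectifiers. Our constructions must in addition make the algorithm generate the harmful step sizes itself, from a uniform policy.

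## 3 THE WORST CASE OF A NORMALIZED STEP

Let $\operatorname{tow}(0)=1$ and $\operatorname{tow}(j+1)=e^{\operatorname{tow}(j)}$. Write $\log^*x=\min\{j:\operatorname{tow}(j)\ge x\}$.

**Theorem 1** (Tower law)**.** *Fix $\gamma\in(1/2,1)$, $b\in(0,1)$, and $m\ge2$. Let $\Lambda=\log(1/\varepsilon)/\log(1/\gamma)$. There is a constant $C$ such that the following hold for all sufficiently small $\varepsilon$.*

*(a) On every MDP with $m$ actions, every $b$-normalized rule satisfies*

$$\log^*T_\varepsilon\le\Lambda+\log^*\Lambda+C.$$

*(b) There is one finite two-action MDP, with uniform $\rho$, on which every $b$-normalized rule satisfies*

$$\log^*T_\varepsilon\ge\Lambda-C\log\Lambda.$$

The proofs are in Appendices A.2 and A.3.

**What the law means.** A guarantee independent of the number of states exists, but it is not bounded by any fixed number of nested exponentials in $1/\varepsilon$. Knowing $J^\star$ and using it in a Polyak step does not change the leading term of the height. Neither does retuning the radius at each iteration within a fixed range.

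**Where the tower comes from.** Let $S_t=\sum_{i<t}\eta_i$. The policy is a softmax of past action values at inverse temperature $S_t$, so $d_t$ can be exponentially small in $S_t$. The next step is then exponentially large in $S_t$. It erases the past and acts as one policy-iteration step. About $\Lambda$ such steps can occur before the error reaches $\varepsilon$, and each adds a level to the tower.

The last of them commits many states to an action that is about to become wrong. Undoing this commitment takes a comparable total step. We arrange for the affected states to reverse at different times, so that some are always close to indifference. Their variance, or their KL divergence, keeps all later steps short relative to the commitment.

## 4 EXPONENTIAL TIME ON SMALL INSTANCES

The instance in Theorem 1(b) is itself enormous. The next result reuses a few states exponentially often.

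**Theorem 2** (Exponential time at a fixed discount)**.** *Fix a rational $\gamma\in(1/2,1)$ and $b\in(0,1)$. For every large $n$, and in each case below, there is a two-action MDP with at most $4n+7$ states, rational data of bit length polynomial in $n$, and a state $s$ with $\rho(s)=n^{-7}$, such that*

$$V^\star(s)-V_t(s)\ge\gamma^4/8\qquad\text{for all }t\le2^{n-2}. \tag{4}$$

*(a) Quadratic radius. Every state has initial probability at least $n^{-7}$, and (4) holds for $\eta_t=\sqrt{2\delta/d_t}$ with every fixed $\delta\ge1/n$.*

*(b) Measured KL. Every state but one has initial probability at least $n^{-7}$, and (4) holds for every $b$-normalized rule of type $\{\mathrm{KL}\}$ or $\{\mathrm{TR},\mathrm{KL}\}$.*

The proofs are in Appendices A.4–A.6. In (a), a binary counter holds exactly one state at indifference at every iteration after the second. The pattern scales with $\sqrt\delta$, so enlarging the radius does not help. In (b), the line search must stop near each breakpoint of an iterated tent map.

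By (4), reaching $\varepsilon=\gamma^4n^{-7}/16$ takes exponentially many iterations. Policy iteration needs $O(\log n)$. On both instances $J_t$ and $d_t$ are $O(n^{-6})$. The first-order cap with the analytic target $J^+=1$ therefore exceeds $\eta_t^{\rm TR}$ whenever $\delta\le n^5$, and it does not shorten any trust-region step.

## 5 A CURVATURE CAP RESTORES POLYNOMIAL TIME

For $\beta>0$, the smooth cap of Anonymous (2027) is

$$\eta_t^{\rm sm}=\frac{2\widehat\Delta_t}{d_t+\sqrt{d_t^2+2\beta q_t\widehat\Delta_t}},\qquad \widehat\Delta_t=J^+-J_t,\quad q_t=\|v_t\|^2. \tag{5}$$

That work uses the Euclidean norm, for which $q_t\le\bar q:=Nm$. We also allow the maximum norm, for which $q_t\le\bar q:=4$.

**Theorem 3** (Global convergence with any valid target)**.** *Include $\eta^{\rm sm}_t$ in both minima in (3). For every MDP, every $\beta>0$, and every $J^+\in[J^\star,1]$,*

$$T_\varepsilon\le\frac{H}{b\varepsilon}\left(\log m+\frac{8H}{\varepsilon\sqrt\beta}\right)\left(\frac H\varepsilon+\sqrt{\frac{\beta\bar q}{\varepsilon}}+\sqrt{\frac Hb}\right).$$

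*Proof.* Let $t<T_\varepsilon$. The performance-difference identity (6) gives $\varepsilon<\Delta_t\le2H\|v_t\|_\infty$. Since $\widehat\Delta_t\le2$,

$$\eta_t\le\sqrt{2\widehat\Delta_t/(\beta q_t)}\le\eta_{\max}:=4H/(\varepsilon\sqrt\beta).$$

Also $1/\eta_t^{\rm sm}\le d_t/\widehat\Delta_t+\sqrt{\beta q_t/\widehat\Delta_t}$. With Lemma 1(d), this yields

$$1/\eta_t\le b^{-1}\big(H/\varepsilon+\sqrt{\beta\bar q/\varepsilon}+\sqrt{H/b}\big).$$

We finish with the potential argument of Agarwal et al. (2021). For a deterministic optimal policy $a^\star$ with occupancy $\omega^\star$, (1) and (6) give

$$\eta_t\Delta_t=\sum_s\omega^\star(s)\left[\log\frac{\pi_{t+1}(a^\star(s)\mid s)}{\pi_t(a^\star(s)\mid s)}+\kappa_t(s,\eta_t)\right].$$

The logarithms telescope. By Lemma 1(a), the KL terms at each state sum to at most $2\eta_{\max}$. Hence $\varepsilon S_t\le H(\log m+2\eta_{\max})$ for every finite $t\le T_\varepsilon$. The lower bound on each step completes the proof. □

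**Why the two caps differ.** The quantity $d_t$ weights an advantage by the current probability of using it, and so can miss a valuable action that has been abandoned. The quantity $q_t$ has no such weights and stays large while the policy is suboptimal. A fixed upper clip on $\eta_t$ would also give polynomial complexity, by the same proof.

| Step rule | Worst case in $\varepsilon$, over all $N$ | Worst case in $N$, for small $\varepsilon=N^{-O(1)}$ |
|---|---|---|
| Constant | $O(1/\varepsilon)$ | Polynomial |
| Quadratic radius | Tower of height $(1+o(1))\Lambda$ | $2^{\Omega(N)}$ |
| Measured-KL line search | Tower of height $(1+o(1))\Lambda$ | $2^{\Omega(N)}$ |
| Polyak step with exact $J^\star$ | Tower of height $(1+o(1))\Lambda$ | Not determined |
| With the smooth cap | $O(\varepsilon^{-3})$ in the maximum norm | Polynomial in either norm |

Table 1: Iteration counts with two actions and fixed $\gamma$, $b$, and $\beta$. The first row is due to Agarwal et al. (2021).

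**Limitations.** The results concern exact, undamped, tabular natural gradients. They do not cover sampling error, truncated Fisher solves, a finite backtracking budget, or a radius range that shrinks with $\varepsilon$. The instance in Theorem 2(a) relies on exact ties and says nothing about typical problems. We do not prove an upper bound in $N$ matching Theorem 2.

## 6 CONCLUSION

Normalizing the natural policy gradient replaces an $O(1/\varepsilon)$ guarantee by a tower whose height is the policy-iteration count. Trust-region steps can also take exponential time on small MDPs, although they improve every state value at every iteration. A first-order objective cap leaves the tower in place. The curvature-corrected cap gives polynomial complexity.

## A THEORETICAL SUPPORT

Constants $c,C>0$ depend only on $\gamma,b,m$ and may change between lines. A bar denotes the step-weighted average $\bar X_t=S_t^{-1}\sum_{i<t}\eta_iX_i$, so that $\pi_t\propto\exp(S_t\bar Q_t)$. We abbreviate $\kappa_t(s)=\kappa_t(s,\eta_t)$.

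### A.1 BUILDING BLOCKS

For any initial distribution, the performance-difference identity (Kakade & Langford, 2002) states

$$J^{\pi'}-J^\pi=\sum_s\omega^{\pi'}(s)\sum_a\pi'(a\mid s)A^\pi(s,a). \tag{6}$$

The following facts are standard or close to standard. We include their proofs.

**Lemma 1.** *For arbitrary positive steps in (1):*

*(a) $0\le\kappa_t(s)\le\eta_t\big(V_{t+1}(s)-V_t(s)\big)$. In particular, $V_t$ and $Q_t$ are nondecreasing.*

*(b) $\big|\bar V_t(s)-\max_a\bar Q_t(s,a)\big|\le\big(\log m+\sum_{i<t}\kappa_i(s)\big)/S_t$.*

*(c) Let $E_t=\|V^\star-V_t\|_\infty$ and $W_t=\bar E_t+(\log m)/(\gamma S_t)$. Then $E_t\le\gamma W_t$, and $W_t\le(\gamma+S_u/S_t)W_u$ for $1\le u\le t$.*

*(d) $d_t\le H$ and $K_t(\eta)\le H\eta^2/2$.*

*Proof.* (a) By (1), $\eta_t\mathbb E_{\pi_{t+1}}A_t(s,\cdot)=\mathrm{KL}(\pi_{t+1}\|\pi_t)(s)+\kappa_t(s)\ge\kappa_t(s)\ge0$. Apply (6) from $s$ and keep the first visit.

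(b) The ratio of successive softmax normalizers is $e^{\eta_iV_i(s)+\kappa_i(s)}$. Therefore

$$\log\Big(m^{-1}\sum_ae^{S_t\bar Q_t(s,a)}\Big)=S_t\bar V_t(s)+\sum_{i<t}\kappa_i(s).$$

The left side is within $\log m$ of $S_t\max_a\bar Q_t(s,a)$.

(c) Monotonicity and the bound $\log m$ on entropy give

$$V_t(s)\ge\mathbb E_{\pi_t}\bar Q_t(s,\cdot)\ge\max_a\bar Q_t(s,a)-\frac{\log m}{S_t}\ge V^\star(s)-\gamma W_t.$$

Moreover, $S_tW_t=S_uW_u+\sum_{u\le i<t}\eta_iE_i$, and $E_i\le E_u\le\gamma W_u$ in this sum.

(d) Use $Q_t\in[-1,1]$ and Hoeffding's lemma. □

**Two-action notation.** Label the actions $0$ and $1$. Define the *gap* $g_t(s)=Q_t(s,1)-Q_t(s,0)$, the *log-odds* $x_t(s)=\sum_{i<t}\eta_ig_i(s)$, and $p_t(s)=\pi_t(1\mid s)=(1+e^{-x_t(s)})^{-1}$.

**Lemma 2.** *In a two-action MDP:*

*(a) The variance at a state is $p(1-p)g^2\le4e^{-|x|}$.*

*(b) At the uniform policy, $K_0(\eta)\le\eta^2d_0/2$.*

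*(c) Always $\kappa_t(s,\eta)\le2\eta$. If $x_t(s)g_t(s)\ge0$, then $\kappa_t(s,\eta)\le2\eta e^{-|x_t(s)|}$.*

*(d) If $x_t(s)x_{t+1}(s)\le0$, then $\kappa_t(s)\ge|x_{t+1}(s)|/2-\log2$.*

*(e) If two policies have action probabilities within $\zeta$ at every state reachable from $s$, including $s$, then their values at $s$ differ by at most $2H\zeta$.*

*Proof.* Part (a) uses $|g|\le2$. Part (b) is $\log\cosh z\le z^2/2$. For (c), $\kappa_t\le\eta\max_aA_t$, and this maximum is $|g|$ times the probability of the worse action. For (d), some action has old probability at least $1/2$ and new probability at most $e^{-|x_{t+1}|}$, while the old entropy is at most $\log2$. Part (e) follows from (6). □

All our instances contain absorbing states with rewards $1$, $-1$, and $0$. Other rewards are zero, and there are no other cycles. An action *exits with value* $z\in[-\gamma,\gamma]$ if it moves to absorbing states with probabilities that make its $Q$-value equal to $z$.

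### A.2 PROOF OF THEOREM 1(a)

Let $\ell=\lceil\log(4/\varepsilon)/\log(1/\gamma)\rceil=\Lambda+O(1)$.

**Step 1: one update adds at most one exponential.** Let $t<T_\varepsilon$. Every action has probability at least $p=e^{-2S_t}/m$. Let $\nu$ be the occupancy of the first $\ell$ steps of a deterministic optimal policy, and put $M(s)=\max_aA_t(s,a)\ge0$. In (6), times $\ell$ and later contribute at most $2\gamma^\ell\le\varepsilon/2$. Hence

$$\sum_s\nu(s)M(s)\ge\varepsilon/2,\qquad \omega_t\ge p^\ell\nu.$$

The variance at $s$ is at least $pM(s)^2$, and $\kappa_t(s,\eta)\ge\max\{0,\eta M(s)+\log p\}$. With Cauchy–Schwarz for the first bound, we obtain

$$d_t\ge\frac{p^{\ell+1}\varepsilon^2}{4H},\qquad K_t(\eta)\ge p^\ell\Big(\frac{\eta\varepsilon}2-H\log\frac1p\Big).$$

These inequalities bound all three scales in (2). Since $1/\varepsilon\le e^{C\ell}$, there is $C_1\ge1$ with

$$S_{t+1}\le\exp\big(C_1\ell(1+S_t)\big)\qquad(t<T_\varepsilon). \tag{7}$$

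**Step 2: few large increases are possible.** Let $t_0$ be the first $t\le T_\varepsilon$ with $S_t\ge1$. Let $t_{j+1}$ be the first $t\le T_\varepsilon$ with $S_t\ge\ell S_{t_j}$, as long as these times exist. For $j\le2\ell$, Lemma 1(c) gives

$$\Delta_{t_j}\le W_{t_j}\le\Big(2+\frac{\log m}\gamma\Big)\Big(\gamma+\frac1\ell\Big)^j\le C\gamma^j.$$

So there is a constant $j_0$ such that $t_{\ell+j_0}$, if it exists, equals $T_\varepsilon$.

**Step 3: counting exponentials.** Put $D=2C_1\ell^2$, $\sigma_{-1}=1$, and $\sigma_{j+1}=e^{D\sigma_j}$. Applying (7) at time $t_j-1$ shows inductively that $S_{t_j}\le\sigma_j$. If $t_j$ is the first of these times that does not exist, then $S_t\le\sigma_j$ throughout the run. In all cases,

$$S_t\le S_{\max}:=\sigma_{\ell+j_0}\qquad\text{for every finite }t\le T_\varepsilon. \tag{8}$$

The numbers $z_j=2D\sigma_j\ge2D$ satisfy $z_{j+1}=2De^{z_j/2}\le e^{z_j}$. Thus $\log^*S_{\max}\le\ell+\log^*\ell+O(1)$. Finally, Lemma 1(d) gives $\eta_t\ge c\varepsilon$ for $t<T_\varepsilon$, so $T_\varepsilon\le S_{\max}/(c\varepsilon)$. □

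### A.3 PROOF OF THEOREM 1(b)

**The instance.** Let $k$ be the largest integer with $k^{-12}\gamma^k/80>\varepsilon$. Then $k=\Lambda-O(\log\Lambda)$. We show that $T_\varepsilon\ge\operatorname{tow}(k-3)$ for large $k$. Put

$$\Gamma=\gamma^k,\qquad \tau=\Gamma k^{-3},\qquad \alpha=(1-\gamma)\tau/2,\qquad n=\lceil e^{S_{\max}}\rceil.$$

Here $S_{\max}$ is the bound (8) for two actions, which does not depend on the MDP. There are $N=k^{12}(2n+1)$ states, and $\rho$ is uniform.

- **Chain states** $1,\dots,k$. At state $1$, actions $1$ and $0$ exit with values $\gamma$ and $-\gamma$. At $j\ge2$, action $1$ moves to $j-1$ and action $0$ exits with value $\tau$.
- **Threshold states** $z\in\{i/n:|i|\le n\}$, of total mass $k^{-12}$. Action $1$ moves to $k-1$ or $k$ with equal probability. Action $0$ exits with value $(\Gamma+\gamma\tau)/2+\Gamma z|z|/8$.
- **Feeder states**, of total mass $k^{-6}$. Both actions move to $k$.
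- All remaining states are absorbing.

Define $y_t=\frac4\Gamma\big(\gamma V_t(k-1)+\gamma V_t(k)-\Gamma-\gamma\tau\big)$. At a threshold state,

$$g_t(z)=\tfrac\Gamma8\,(y_t-z|z|),\qquad x_t(z)=\tfrac\Gamma8\,S_t\,(\bar y_t-z|z|). \tag{9}$$

For $1\le t\le k$, let $\pi_t^\circ$ play action $1$ at chain states $j\le t$ and action $0$ at $j>t$. Its values there are $\gamma^j$ and $\tau$, respectively. Let $\pi_0^\circ=\pi_0$, for which $V(1)=0$ and $0\le V(j)\le\tau$. Direct substitution gives the following under $\pi_t^\circ$:

$$g(j)\ge2\alpha\ \ (j\le t+1),\qquad g(j)\le-2\alpha\ \ (j>t+1),\qquad y\ \begin{cases}\in[-5,-3],&t\le k-2,\\=0,&t=k-1,\\\in[2,4],&t=k.\end{cases} \tag{10}$$

The policy $\pi_k^\circ$ is optimal on the chain. So $y_t$ and $\bar y_t$ are nondecreasing and lie in $[-5,4]$.

If $\bar y_t\le1/4$, each threshold state with $z\ge1/2$ plays action $0$ with probability at least $1/2$ and loses at least $\Gamma/16$. These states make up at least a fifth of the threshold states. Therefore

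$$\bar y_t\le1/4\quad\Longrightarrow\quad\Delta_t\ge k^{-12}\Gamma/80>\varepsilon\quad\text{and}\quad S_t\le S_{\max}\le\log n. \tag{11}$$

**Step 1: the first update.** Under $\pi_0$, state $1$ has occupancy at most $(\gamma/2)^{k-2}+k/N$. The other chain states have total occupancy $O(k^{-6})$ and gaps of magnitude at most $\tau$. Threshold gaps have magnitude at most $\Gamma$. Because $\gamma>1/2$, it follows that $d_0\le Ck^{-12}\Gamma^2$.

The feeders give $\Delta_0\ge ck^{-6}\Gamma$. With Lemma 2(b), all three scales in (2) are at least $ck^6/\Gamma$. Hence $\alpha S_1\ge k^2$.

**Step 2: building the tower.** Let $t^\star=k-2$ if $\mathrm{KL}\in I$, and $t^\star=k$ otherwise. We prove three claims by induction for $1\le t\le t^\star$:

1. $x_t(j)\ge\alpha S_t/2$ for $j\le t$, and $x_t(j)\le-\alpha S_t/2$ for $j>t$.
2. If $t\le k-1$, then $\bar y_t\le-2$.
3. If $t\ge2$, then $\eta_{t-1}\ge\exp(\alpha S_{t-1}/5)$.

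The case $t=1$ follows from (10). Suppose the claims hold at $t<t^\star$, and put $\xi_t=e^{-\alpha S_t/2}\le e^{-k^2/2}$. By Lemma 2(e), the chain values are within $2H\xi_t$ of those of $\pi_t^\circ$. So the chain gaps have the signs in (10) and magnitude at least $\alpha$, and $y_t$ is within $16H\xi_t/\Gamma$ of its value in (10).

By claims 1 and 2, every chain or threshold state has $e^{-|x_t|}\le\xi_t$. Thus $d_t\le4H\xi_t$. With (11), both $\eta_t^{\rm TR}$ and $\eta_t^{\rm P}$ are at least $c\xi_t^{-1/2}$.

If $\mathrm{KL}\in I$, then $t\le k-3$, and $t+1$ is the only state with $x_tg_t<0$. Reaching it from outside the chain requires action $1$ at state $t+2$. Its occupancy is therefore at most $\xi_t+k/N\le2\xi_t$, by (11). Lemma 2(c) gives $K_t(\eta)\le C\xi_t\eta$, so $\eta_t^{\rm KL}\ge c/\xi_t$.

In every case, $\eta_t\ge c\xi_t^{-1/2}\ge\exp(\alpha S_t/5)$, which is claim 3 at $t+1$. Since $\alpha\ge e^{-Ck}$ and $\alpha S_t\ge k^2$, this also gives $S_t\le\alpha S_{t+1}/8$. Each new chain log-odds therefore has the sign of its gap, with magnitude at least

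$$\alpha\eta_t-2S_t\ge\alpha S_{t+1}-3S_t\ge\alpha S_{t+1}/2.$$

This proves claim 1. Claim 2 follows because $y_t\le-2$ when $t\le k-2$.

Put $U_t=\alpha S_t/10\ge k^2/10$. Claim 3 gives $U_{t+1}\ge(\alpha/10)e^{2U_t}\ge e^{U_t}$ for $t<t^\star$. Hence

$$S_t\ge U_t\ge\operatorname{tow}(t)\qquad(1\le t\le t^\star). \tag{12}$$

**Step 3: the stall when $\mathrm{KL}\in I$.** Let $t\ge k-2$ and $\bar y_t\le1/4$. Let $\lambda$ be the length of $[\bar y_t,\bar y_{t+1}]\cap[0,1]$, and suppose that $\lambda\ge S_t^{-1/3}$.

The numbers $z\ge0$ for which $z^2$ lies in the lower half of this interval form an interval of length at least $\lambda/4$. Since $n\ge e^{S_t}$, the threshold states in it have mass at least $ck^{-12}\lambda$. By (9), each has $x_t\le0$ and $x_{t+1}\ge\Gamma S_t\lambda/16$. Lemma 2(d) and (12) now give

$$K_t(\eta_t)\ge e^{-Ck}S_t\lambda^2\ge e^{-Ck}S_t^{1/3}>1/b,$$

contrary to (3). So each update advances $\bar y$ through $[0,1]$ by less than $S_{k-2}^{-1/3}$. Since $\bar y_{k-2}<0$, (11) and (12) imply $T_\varepsilon\ge S_{k-2}^{1/3}/4\ge\operatorname{tow}(k-3)$.

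**Step 4: the stall when $\mathrm{KL}\notin I$.** Put $Y_t=\max\{|\bar y_t|,1/S_t\}$. Step 2 gives

$$|\bar y_k|\le5S_{k-1}/S_k+16H\xi_{k-1}/\Gamma,\qquad S_k\ge e^{2U_{k-1}},\qquad \xi_{k-1}=e^{-5U_{k-1}}.$$

Thus $Y_k\le e^{-U_{k-1}}$. Claim 1 at time $k$, (10), and monotonicity also give $y_t\ge3/2$ for all $t\ge k$.

Suppose $t\ge k$ and $Y_t\le1/4$. The set of $z$ with $\big|z|z|-\bar y_t\big|\le1/S_t$ is an interval inside $|z|\le\sqrt{2Y_t}$. The derivative of $z|z|$ there is at most $3\sqrt{Y_t}$, so the interval has length at least $2/(3S_t\sqrt{Y_t})$. By (9), its threshold states have $|x_t|\le1$ and $g_t\ge\Gamma/8$. Since $n\ge e^{S_t}$,

$$d_t\ge\frac{e^{-Ck}}{S_t\sqrt{Y_t}}.$$

Both $\eta^{\rm TR}_t$ and $\eta^{\rm P}_t$ are at most $C/d_t$, because $d_t\le H$. Hence, for some $C_2\ge1$,

$$Y_{t+1}\le Y_t+9\eta_t/S_t\le e^{C_2k}\sqrt{Y_t}.$$

While $\log(1/Y_t)\ge4C_2k$, one update therefore divides $\log(1/Y_t)$ by at most $4$. It follows that $Y_t\le1/4$ for at least $\lfloor\log_4(U_{k-1}/(4C_2k))\rfloor$ further updates. By (12), this number is at least $\operatorname{tow}(k-3)$. Implication (11) completes the proof. □

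### A.4 THE COMMON CONSTRUCTION FOR THEOREM 2

**Core.** States $1,2,3$ form the chain of Appendix A.3, now with exit value $\tau=\gamma^3/2$. At state $4$, action $1$ moves to $3$ and action $0$ exits with value $3\gamma^4/4$. Define

$$G_j=\frac{V(j)-\tau}{\gamma^j-\tau}\qquad(j=2,3).$$

This signal is $0$ when state $j$ exits and $1$ when its value is optimal. We have $g(4)=\frac{\gamma^4}2(G_3-\frac12)$. Inequality (4) holds at $s=4$ whenever $x_t(4)\le0$.

**Registers.** A *register* is a state $s$ with a scale $u_s$, which is a positive integer power of $8^{-n}$. Its *output* is $\psi_s=p(s)g(s)/u_s$. Its *program* $f_s$ is an affine function of $G_2$, $G_3$, and outputs of registers of strictly larger scale, with coefficients of magnitude at most $2^n$.

**Lemma 3** (Realizing programs)**.** *For large $n$, any collection of at most $2n$ programs can be realized with two states per register, so that under every policy*

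$$g(s)=u_sf_s+\phi_s\,(V(1)-\gamma). \tag{13}$$

*For each register, the constant $\phi_s$ can be chosen to make its gap under $\pi_0$ either $0$ or $-1/20$. A register whose output is unused has no incoming transitions. If $G_2$ is unused, no new transition enters state $2$.*

*Proof.* Proceed in order of decreasing scale. Give each register $s$ a twin $\hat s$ whose two actions both copy action $0$ of $s$. Then $\psi_s=(V(s)-V(\hat s))/u_s$. Represent constants through the absorbing state of value $1$. Now $u_sf_s$ is a linear combination of values of earlier states, and its absolute coefficients sum to $O(n4^{-n})$.

Under $\pi_0$ we have $V(1)=0$, so the prescribed initial gap is obtained with $|\phi_s|\le1/10+o(1)$. The right side of (13) is then $\sum_{s'}c_{s'}V(s')$ with $\sum|c_{s'}|<\gamma$. Let action $1$ move to $s'$ with probability $(c_{s'})_+/\gamma$, and action $0$ with probability $(-c_{s'})_+/\gamma$. Send all remaining probability to the absorbing state of value $0$. □

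The programs below have dyadic coefficients with $O(n)$ bits. Under $\pi_0$, each $\phi_s$ multiplies only a constant and $V(1)=0$. Each new register therefore enlarges a common denominator of the data and initial values by a factor of polynomial bit length. This gives the stated input size.

**Initial distribution and first update.** Give mass $w=n^{-7}$ to every state except the absorbing state of value $0$, which receives the rest. In case (b), state $2$ receives mass zero instead. Then

$$w\gamma^2\le d_0\le Cnw. \tag{14}$$

Under $\pi_0$, the gap at state $1$ is $2\gamma$, and the gaps at states $2,3,4$ are at most $-c$.

### A.5 PROOF OF THEOREM 2(a)

**The counter.** For $j=1,\dots,n$, use two registers of scale $u_j=8^{-n(n+1-j)}$, each with a threshold $\vartheta$.

- For $j\ge2$, call them $j^+$ and $j^-$. Their thresholds are $2^{j-1}-\frac32$ and $2^{j-1}-\frac12$, and their initial gaps are $-1/20$.
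- For $j=1$, call them the *clocks*. Their thresholds are $0$ and $1$, and their initial gaps are $0$.

With $R=4^n$, a register at level $j$ has program

$$f=G_2-(1-G_2)\frac\vartheta R-2^j\sum_{i>j}(\psi_{i^+}-\psi_{i^-}). \tag{15}$$

This MDP does not depend on $\delta$. Each clock has occupancy exactly $w$. Put

$$h=\sqrt{8\delta/w}\ge n^3,\qquad\eta^\circ=h/u_1.$$

By (14), $ch/\sqrt n\le\eta_0\le h$.

**Step 1: a reference run.** The reference run starts from the true log-odds $x_1$. At each time it uses a rounded policy, which plays action $1$ where $x>0$, action $0$ where $x<0$, and both equally where $x=0$. It computes the gaps, $d$, and $\eta=\sqrt{2\delta/d}$ from that policy and adds $\eta g$ to $x$. State $1$ always plays action $1$, so the last term of (13) vanishes.

At time $1$, states $2,3,4$ and all non-clock registers play action $0$. Thus $G_2=0$ and $f=-\vartheta/R$. Only the clock with threshold $1$ contributes variance. So $d=wu_1^2/(4R^2)$, and the step is $R\eta^\circ$. It makes $x(2)\ge cR\eta^\circ$ and $x(3),x(4)\le-cR\eta^\circ$.

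We claim that at time $t=2+r$, for $0\le r\le2^n-2$, the core has these same signs, the step is $\eta^\circ$, and a register at level $j$ has log-odds

$$x=x_1+u_j\eta^\circ\big((r\bmod2^j)-\vartheta\big). \tag{16}$$

Formula (16) holds at $r=0$. For clocks, $x_1=0$. For other registers, $|x_1|\le h$ while $u_j\eta^\circ\ge8^nh$, so $x_1$ does not affect the sign.

Suppose the core signs and (16) hold at $r$. Then $G_2=1$. Downward induction on $j$ gives

$$f=1-2^j\,\mathbf 1\{2^j\mid r+1\}\quad(j\ge1),\qquad \psi_{j^+}-\psi_{j^-}=\mathbf 1\{r+1\equiv2^{j-1}\!\!\!\pmod{2^j}\}\quad(j\ge2).$$

Indeed, because $1\le r+1<2^n$, the second identity summed over the levels above $j$ equals $\mathbf 1\{2^j\mid r+1\}$. With (15), this gives the first identity at level $j$. The two registers at that level choose different actions exactly when $r\bmod2^j=2^{j-1}-1$, and then $f=1$. This gives the second.

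By (16), one clock has log-odds $0$ and the other has log-odds $\pm h$. Both have gap $\pm u_1$. Hence $d=wu_1^2/4$ and the step is $\eta^\circ$. Since $f$ is the increment of $r\bmod2^j$, formula (16) persists. The gaps at states $1$ and $2$ stay positive. The log-odds at states $3$ and $4$ change by at most $2^{n+1}\eta^\circ=o(R\eta^\circ)$ in total. The claim follows.

In particular, every nonzero reference log-odds at a time $1\le t\le2^n$ has magnitude at least $ch/\sqrt n$.

**Step 2: the true run follows the reference run.** Put $\xi=\exp(-h/n^{3/4})$ and $\zeta=\exp(-ch/\sqrt n)$ for a small $c$. For every fixed $C$ and all large $n$, uniformly in $h\ge n^3$,

$$2^{Cn^2}\zeta\le\xi,\qquad 2^{Cn^2}h\,\xi\le\sqrt\xi. \tag{17}$$

We show by induction that all true log-odds are within $\sqrt\xi$ of their reference values for $1\le t\le2^n$. They agree at $t=1$.

Suppose the bound holds through time $t$. Wherever the reference log-odds is nonzero, the two policies differ by at most $\zeta$. Every other state is a clock or has identical actions. No transition enters a clock, so Lemma 2(e) shows that all gaps differ by $O(\zeta)$.

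The reference value of $d$ is at least $2^{-Cn^2}$ and comes from one clock. At that clock the true log-odds is at most $\sqrt\xi$ in magnitude, so $p(1-p)=\frac14(1+O(\xi))$. All other differences contribute $O(\zeta)$ to $d$. By (17), the true step is $1+O(\xi)$ times the reference step, which is at most $2^{Cn^2}h$.

Each update through time $t$ therefore adds at most $2^{Cn^2}h\xi$ to the log-odds error. There are at most $2^n$ such updates, so (17) closes the induction. In particular, $x_t(4)\le0$ for all $t\le2^n$. □

### A.6 PROOF OF THEOREM 2(b)

**The folding map.** Use registers $s_0,\dots,s_{n-1}$ with scales $u_j=8^{-n(j+1)}$, outputs $\psi^{(j)}$, and initial gaps $-1/20$. Define their programs by

$$y^{(0)}=G_3,\qquad f_j=y^{(j)}-\tfrac12,\qquad y^{(j+1)}=2y^{(j)}-4\psi^{(j)}. \tag{18}$$

No program uses $G_2$. State $2$ can thus be reached only through action $1$ at state $3$.

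Call an error *negligible* if it is at most $e^{-cn^3}$ for some $c>0$, uniformly over the times and registers considered. Multiplication by $2^{O(n^2)}$ preserves this property. Write $\approx$ for equality up to a negligible error.

**Step 1: a large step passes the KL test.** Lemma 2(b) and (14) give $\eta_0\ge cn^3$. The KL constraint at state $1$ reads $w\log\cosh(\gamma\eta_0)\le1/b$, so $\eta_0\le Cn^7$.

At time $1$, up to a probability $\zeta=e^{-cn^3}$, state $1$ plays action $1$ and the other core states and registers play action $0$. Hence every $y_1^{(j)}\approx0$, and every register has a negative gap. State $2$ is the only state with $x_1g_1<0$, and its occupancy is at most $\zeta$.

Lemma 2(a,c) gives $d_1\le C\zeta$ and $K_1(\eta)\le C\zeta\eta$. Consequently $1/S_t$ is negligible for $t\ge2$. The first update then has negligible weight in every average. By monotonicity,

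$$\bar V_t(1)\approx\gamma\quad(t\ge2),\qquad \bar y_2^{(0)}\approx0,$$

and $\bar y_t^{(0)}$ lies within a negligible distance of $[0,1]$.

**Step 2: averages obey the tent map.** Let $2\le t\le2^n$. Averaging (13) gives

$$\bar g_t(s_j)/u_j\approx\bar y_t^{(j)}-\tfrac12. \tag{19}$$

Each register has occupancy at least $w$, so $\kappa_i(s_j)\le n^7/b$ at every update. Lemma 1(b) now gives $\bar V_t(s_j)-\bar Q_t(s_j,0)\approx(\bar g_t(s_j))_+$. The left side equals $u_j\bar\psi_t^{(j)}$. Substituting into (18) yields

$$\bar y_t^{(j+1)}\approx1-2\,\big|\bar y_t^{(j)}-\tfrac12\big|. \tag{20}$$

The tent map preserves $[0,1]$ and is $2$-Lipschitz. So every $\bar y_t^{(j)}$, for $0\le j\le n$, is within a negligible distance of $[0,1]$.

**Step 3: no update skips a fold.** Fix $2\le t<2^n$ and put $D_j=|\bar y_{t+1}^{(j)}-\bar y_t^{(j)}|$. There are two cases.

- If $\bar g(s_j)$ has the same sign at $t$ and $t+1$, then (19) and (20) give $D_{j+1}\approx2D_j$.
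- Otherwise, Lemma 2(d) gives $|x_{t+1}(s_j)|\le Cn^7$. Then $\bar y_{t+1}^{(j)}\approx\frac12$ by (19), and (20) again gives $D_{j+1}\approx2D_j$.

Thus $2^nD_0\approx D_n\le1+o(1)$, which implies $D_0\le2^{1-n}$. For $2\le t\le2^{n-2}$,

$$\bar y_t^{(0)}\le\bar y_2^{(0)}+(t-2)\,2^{1-n}<\tfrac12.$$

Therefore $x_t(4)=\frac{\gamma^4}2S_t\big(\bar y_t^{(0)}-\frac12\big)<0$. Since also $x_0(4)=0$ and $x_1(4)<0$, inequality (4) follows. □
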